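\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mc}{\mathcal}

\title{Instance-Optimal Trace Distance Estimation\\ for a Known Reference State}
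\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the worst-case bound of Chen, Gao, and Wang (2026) for trace distance estimation can be improved when one state is fixed. Let $\sigma$ be any known state, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, and let $\rho$ be an arbitrary unknown state, with no bound on the dimension. Given $n$ samples of $\rho$, the optimal additive error is
\[
\Theta\left(\sum_t\min\left\{\lambda_t,\ \frac{\sqrt{\lambda_t}}{n^{1/4}\log(e/\lambda_t)},\ \frac{1}{\sqrt n\,\log(e/\lambda_t)\log(e/(t\lambda_t))}\right\}\right),
\]
with universal constants. Thus a light part of the spectrum can be almost as costly as a heavy one. Unlike in the classical problem, no power-law spectrum admits error $O(1/\sqrt n)$, and a fixed two-mode thermal state has optimal error $\Theta(\log\log n/\sqrt n)$. The lower bound couples the eigenvectors of $\sigma$ to directions hidden in white noise. The matching estimator uses noncommutative approximations of resolvents.
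\end{abstract}

\tableofcontents

\section{Introduction}

The trace distance $\dtr(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$ is the largest bias with which a measurement tells two density operators apart \cite{Hel67}. The worst-case cost of estimating it is now known up to a constant factor, and is attained when $\sigma$ is maximally mixed. Many reference states of interest, such as thermal states and slightly noisy pure states, are far from this case. This leads to the question:
\[
\textit{For a given $\sigma$, how much better than the worst case can an estimator do?}
\]

\paragraph{Upper bounds.}
For two unknown states of rank at most $r$, Lowe and Tan \cite{LT26} obtained additive error $\varepsilon$ with $O(r^2/\varepsilon^2)$ samples. Chen, Gao, and Wang \cite{CGW26} improved this to
\begin{equation}\label{eq:worst}
O\left(\frac{r^2}{\varepsilon^2\log^2(r)\max\{1,\varepsilon^2\log^2(r)\}}\right).
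\end{equation}
For $\sigma=I/r$ on $\mathbb C^r$, the same bound follows from spectrum estimation \cite{BST26}. When one state is pure, $\Theta(1/\varepsilon^2)$ samples are optimal in every dimension \cite{LWY26}.

\paragraph{Lower bounds.}
Wang \cite{Wan26a} proved that \eqref{eq:worst} is tight for the maximally mixed reference; see also \cite{FOW26}. Bounds for individual references are known in related problems. For a known classical distribution $(\lambda_t)$, the optimal error in total variation distance has order $\sum_t\min\{\lambda_t,\sqrt{\lambda_t/(n\log n)}\}$, under conditions relating $n$ to the distribution \cite{JHW18}. Quantum state certification has nearly instance-optimal bounds \cite{CLO22,OW25}. Fidelity to a known state was studied in \cite{Wan26b,LJ26}. Fidelity and classical total variation distance depend only on the compression of $\rho$ to the support of $\sigma$. Trace distance does not, and we show that this changes its rate polynomially.

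\subsection{Main result}

Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $\sigma$. Throughout, $\eta=n^{-1/2}$ and
\begin{equation}\label{eq:rate}
\ell_t=\log\frac e{\lambda_t},\quad h_t=\log\frac e{t\lambda_t},\quad
\xi_t=\min\left\{\lambda_t,\frac{\sqrt{\lambda_t\eta}}{\ell_t},\frac{\eta}{\ell_th_t}\right\},\quad
\Lambda_n(\sigma)=\sum_t\xi_t,
\end{equation}
where $\xi_t=0$ if $\lambda_t=0$. Estimators may use collective measurements and may depend on $\sigma$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for every density operator $\sigma$ on a separable infinite-dimensional Hilbert space and every $n\geq1$.
\begin{enumerate}
\item[(i)] For every estimator of $\dtr(\rho,\sigma)$ using $n$ samples of $\rho$, there is a finite-rank state $\rho$ on which its error is at least $c\Lambda_n(\sigma)$ with probability greater than $1/3$.
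\item[(ii)] Some estimator using $n$ samples has root-mean-square error at most $C\Lambda_n(\sigma)$ on every $\rho$.
\end{enumerate}
On $\mathbb C^d$, part (ii) holds for every $d$, and part (i) holds if $d\geq C(\rank(\sigma)+n^2)$.
\end{theorem}

Both corollaries below concern this setting: $\sigma$ is known and the dimension is unrestricted.

\begin{corollary}\label{cor:light}
Let $\sigma$ have one eigenvalue $1-\delta$ and $r$ eigenvalues $\delta/r$, where $0<\delta\leq1/2$. For $0<\varepsilon\leq c\delta$, the sample complexity of estimating $\dtr(\rho,\sigma)$ to additive error $\varepsilon$ is
\[
\Theta\left(\frac1{\varepsilon^2}+\frac{r^2}{\varepsilon^2\log^2(r/\delta)\max\{\log^2(1/\delta),(\varepsilon/\delta)^2\log^2(r/\delta)\}}\right).
\]
\end{corollary}

At $\delta=1/2$ this is \eqref{eq:worst}. Classically, $O((1+\delta r)/\varepsilon^2)$ samples suffice \cite[Theorem~1]{JHW18}, so the cost of the light part is at most proportional to its weight. In the quantum problem, decreasing $\delta$ saves only logarithmic factors.

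\begin{corollary}\label{cor:spectra}
For fixed $\sigma$ and $n\to\infty$, the optimal error is as follows, with constants depending on $\sigma$.
\begin{enumerate}
\item[(a)] It is $O(n^{-1/2})$ if and only if $\sum_{t:\lambda_t>0}\log^{-2}(e/\lambda_t)<\infty$.
\item[(b)] If $\lambda_t=\Theta(t^{-\alpha})$ with $\alpha>1$, it is $\Theta((n\log^4n)^{-(\alpha-1)/(2\alpha)})$.
\item[(c)] For a thermal state of $p$ harmonic oscillators at positive temperature, it is $\Theta(n^{-1/2})$ if $p=1$, $\Theta(n^{-1/2}\log\log n)$ if $p=2$, and $\Theta(n^{-1/2}\log^{p-2}n)$ if $p\geq3$.
\end{enumerate}
\end{corollary}

By contrast, a classical power law has error $O(n^{-1/2})$ for every $\alpha>2$.

\begin{remark}[Comparison with \cite{CGW26}]
Part (i) also applies to estimators that only receive samples of $\sigma$, as in \cite{CGW26}. Part (ii) uses a description of $\sigma$, and we make no claim about its running time. We do not determine the rate for each $\sigma$ in a prescribed small dimension.
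\end{remark}

Table~\ref{tab:rates} compares the known rates.

\begin{table}[htp]
\centering
\caption{Optimal error with $n$ samples, up to constant factors.}\label{tab:rates}
\begin{tabular}{ccc}
\toprule
Setting & Error & References\\
\midrule
$\sigma$ pure & $1/\sqrt n$ & \cite{LWY26}\\ \addlinespace
$\sigma=I/r$ on $\mathbb C^r$ & $\min\left\{1,\dfrac{\sqrt r}{n^{1/4}\log r},\dfrac r{\sqrt n\log r}\right\}$ & \cite{Wan26a,BST26,CGW26}\\ \addlinespace
Any known $\sigma$, unrestricted dimension & $\Lambda_n(\sigma)$ & This work\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technique overview}

\paragraph{Hiding a parameter in white noise.}
Suppose that $\rho-\sigma$ has a block $\left(\begin{smallmatrix}a&s\\s&y\end{smallmatrix}\right)$ on an eigenvector of $\sigma$ and a vector in its kernel. The negative eigenvalue of this block depends on $y$. Spreading a constant fraction of $\rho$ uniformly over the kernel conceals values of $y$ up to order $\eta$, however small the eigenvalue of $\sigma$ is. We draw $y$ from two priors with matching moments \cite{LNS99,CL11} and, as in \cite{Wan26a}, encode the draws in Haar-random directions.

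\paragraph{Concealing the coupling.}
The coupling $s$ can reveal $y$, because the light eigenspaces have little noise of their own. We therefore add about $h_t$ kernel vectors at Chebyshev nodes, which make the first $h_t$ moments seen through the coupling independent of $y$. To analyze the resulting state, we replace it by a non-Hermitian matrix with the same unitary invariants. In that matrix the remaining moments are carried by a weakly coupled nilpotent shift, and the second moment becomes a Gaussian integral.

\paragraph{Resolvent estimation.}
We remove the eigenvalues of $\sigma$ in dyadic groups. Each removal has low rank, so it can be smoothed in the same way as the correction term in \cite{CGW26}. Cauchy's formula then reduces the task to estimating differences of resolvents. A univariate approximation does not give the factor $1/h_t$ in our analysis. We first apply a Chebyshev preconditioner, which exploits $\rho\succeq0$, and then run an iteration that corrects for the subtracted part of $\sigma$.

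\paragraph{Bounding the variance.}
We refine the bounded representations of \cite{CGW26} by recording which factors of a Taylor coefficient involve the subtracted part. Each such factor gains a power of its trace $m$. This gain pays for the whole iteration when the preconditioner has degree at most $c\log(e/m)$.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:hard} and~\ref{sec:indist} construct and analyze the hard instances. Sections~\ref{sec:est} and~\ref{sec:var} construct and analyze the estimator, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. The appendices contain the scalar estimates and the proofs of the corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the rate}

Logarithms are natural. The letters $c,C$ denote universal positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\norm X_p$ for Schatten norms and $X_-\succeq0$ for the negative part of a Hermitian $X$. A Ginibre matrix $\Gamma$ has independent standard complex Gaussian entries. An integer is \emph{dyadic} if it is a power of two. Since $t\lambda_t\leq1$, we have $1\leq h_t\leq\ell_t=h_t+\log t$.

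\begin{lemma}[Properties of the rate]\label{lem:rate}
We have $\xi_t\geq\min\{\lambda_t,\eta/\ell_t^2\}$, $\Lambda_n\geq c\eta$, and $\Lambda_n\asymp\sum_{t\text{ dyadic}}t\xi_t$. Multiplying $n$ by a constant changes $\Lambda_n$ by at most a constant factor.
\end{lemma}

\begin{proof}
The second term of $\xi_t$ is the geometric mean of $\lambda_t$ and $\eta/\ell_t^2$, and the third is at least $\eta/\ell_t^2\geq c\eta\lambda_t$. This gives the first two claims. The third follows from $\xi_{t'}\leq2\xi_t$ for $t\leq t'\leq2t$. The last is immediate from \eqref{eq:rate}.
\end{proof}

\subsection{Scalar approximation}

For $y>0$, let $\Omega_y=\{z:\abs{\im z}\leq(y+\abs{\re z})/4\}$. On its boundary, $\abs z\geq y/4$ and $\abs{\im z}\geq\abs z/5$. The next three lemmas are proved in Appendix~\ref{app:scalar}.

\begin{lemma}[Window]\label{lem:window}
There is an even entire function $\omega$, real on $\mathbb R$, with $\omega(0)=1$ and $\int_{\mathbb R}\omega>0$, such that $\max\{1,\abs x\}\,\omega(x)^2\leq1$ on $\mathbb R$ and
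$\abs{\omega(z)}\leq e^{Cy^{4/3}}(1+\abs z)^{-4}$ on $\Omega_y$ for all $y\geq1$.
\end{lemma}

\begin{lemma}[Smoothed absolute values]\label{lem:abs}
For $y>0$ and an integer $\nu\geq1$, there is an even function $a_{y,\nu}$, holomorphic near $\Omega_y$ and real on $\mathbb R$, such that
\[
\int_{\mathbb R}\abs{\sgn(x)-a_{y,\nu}'(x)}\dd x\leq\frac{Cy}\nu,\qquad
\abs{a_{y,\nu}(z)-z}\leq\frac{e^{C\nu}y^2}{y+\abs z}\quad(z\in\Omega_y,\ \re z\geq0).
\]
There is also an even entire function $a_*$, real on $\mathbb R$ with $\abs{a_*'}\leq C$ there, such that
\[
\abs{a_*(z)-z}\leq\frac{e^{Cy^{4/3}}\eta^2}{\eta+\abs z}\quad(y\geq1,\ z\in\Omega_{y\eta},\ \re z\geq0).
\]
\end{lemma}

\begin{lemma}[Reciprocal near an endpoint]\label{lem:recip}
Let $k\geq1$, let $\abs\zeta\asymp\abs{\im\zeta}\asymp k^{-2}$, and fix a sufficiently small constant $\delta>0$. There is a polynomial $g$, depending continuously on $\zeta$, of degree $O(k)$ and with absolute coefficient sum $e^{O(k)}$, such that
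\[
\abs{1/g(x)-(x-\zeta)}\leq\delta k^{-2}\qquad(-k^{-2}\leq x\leq1).
\]
\end{lemma}

We also use the following bound, which is the argument of \cite[Lemma~2.4]{CGW26}. For Hermitian matrices $U,V$ and a Lipschitz function $f$,
\begin{equation}\label{eq:rank}
\abs{\tr f(U)-\tr f(V)}\leq\rank(U-V)\int_{\mathbb R}\abs{f'}.
\end{equation}
It follows by integration by parts, since the eigenvalue counting functions differ by at most $\rank(U-V)$.

\subsection{Poisson observables}

For an entire function $F:\mathbb C^{d\times d}\to\mathbb C$ and a state $\rho$, define
\[
\sd(F)^2=\E\abs{F(\rho+\eta\rho^{1/2}\Gamma)-F(\rho)}^2.
\]
The next lemma is a form of the Segal--Bargmann isometry \cite{Bar61}. It plays the role of the quantum $U$-statistics in \cite{CGW26}.

\begin{lemma}[Exact mean-square error]\label{lem:poisson}
Let $F$ be entire and real on Hermitian matrices. There are observables $G_N$ on $(\mathbb C^d)^{\otimes N}$ such that, for $N\sim\mathrm{Poisson}(n)$, the outcome $\widehat F$ of measuring $G_N$ on $\rho^{\otimes N}$ satisfies
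$\E(\widehat F-x)^2=(F(\rho)-x)^2+\sd(F)^2$ for every state $\rho$ and real $x$.
\end{lemma}

\begin{proof}
There are unique permutation-invariant $G_N$ with
$e^{n\tr M}F(M)=\sum_N\frac{n^N}{N!}\tr(G_NM^{\otimes N})$ for all $M$. They are Hermitian by uniqueness. Replacing $F$ by $F-x$ replaces $G_N$ by $G_N-x$, so assume $x=0$. Take $M=\eta\rho^{1/2}\Gamma$. Different degrees are orthogonal, and Wick's formula gives
$\E\abs{\tr(G_NM^{\otimes N})}^2=N!\,n^{-N}\tr(G_N^2\rho^{\otimes N})$. Hence
\[
\E\widehat F^2=e^{-n}\E\abs{e^{n\tr M}F(M)}^2=\E\abs{F(\rho+\eta\rho^{1/2}\Gamma)}^2,
\]
where the last step translates $\Gamma$ by $\sqrt n\rho^{1/2}$. Now separate the constant term.
\end{proof}

\begin{lemma}[Gaussian traces]\label{lem:wick}
For $j\geq1$ and matrices $A_1,\ldots,A_j$, the $L^2$ norm of the random variable $\tr(A_1\Gamma\cdots A_j\Gamma)$ is at most
$C^j\prod_i\max\{\norm{A_i}_2,\sqrt j\norm{A_i}_\infty\}$.
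\end{lemma}

\begin{proof}
Normalize each maximum to one. Wick's formula writes the second moment as a sum of products of traces, each alternating between $p\geq1$ matrices $A_i$ and $p$ adjoints. Such a trace has modulus at most $j^{1-p}$. This is its value when every $A_i$ is $j^{-1/2}$ times the $j\times j$ identity. For a $j\times j$ Ginibre matrix $\Gamma_j$, the second moment is therefore at most $j^2\E\norm{\Gamma_j/\sqrt j}_\infty^{2j}\leq C^{2j}$.
\end{proof}

\section{The hard instances}\label{sec:hard}

Fix a small constant $c_0$, a large constant $C_0$, and then a large constant $t_0\geq8$.

\subsection{A single block}

Fix a dyadic $t\geq t_0$ with $\lambda_t>0$, and omit the subscript $t$. Set $m=t\lambda$ and
\[
k=\min\{\ell,\max\{h,\sqrt{\eta/\lambda}\}\},\quad s=c_0\min\{\lambda,\eta/k^2\},\quad b=64k^2s,\quad K=\lceil C_0\ell\rceil.
\]
Let $q=0$ if $s^2\leq c_0^2\sqrt m\,\eta^2$, and let $q=\lfloor h\rfloor$ otherwise. Since $2^{-\lfloor h\rfloor}\leq\sqrt m$, these choices give
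\begin{equation}\label{eq:params}
q\leq h\leq k\leq\ell,\qquad b\leq64c_0\eta,\qquad sk/\ell\geq c_0\xi,\qquad 2^{-q}s^2\leq c_0^2\sqrt m\,\eta^2.
\end{equation}
For $1\leq l\leq q$, let $\theta_l=(2l-1)\pi/(2q)$, and let $z_l=b\sin^2(\theta_l/2)$ be the Chebyshev nodes of $[0,b]$. Then $z_l\geq16(2l-1)^2s$, so $\sum_ls/z_l\leq1/12$. The Lagrange polynomials $L_l$ of these nodes satisfy $\abs{L_l}\leq2$ on $[0,b]$, because
$L_l(b\sin^2(\theta/2))=\frac1q(1+2\sum_{0<i<q}\cos i\theta\cos i\theta_l)$.
Partial fractions give
\begin{equation}\label{eq:interp}
\frac1{\zeta-y}-\sum_l\frac{L_l(y)}{\zeta-z_l}=\frac1{\zeta-y}\prod_l\frac{y-z_l}{\zeta-z_l}.
\end{equation}

For $y\in[s,b]$, let $\mathbf c(y)=(s\sqrt{3-L_l(y)})_{l\leq q}$ and define
\[
X(y)=\begin{pmatrix}a&s&\mathbf c(y)^\dagger\\ s&y&0\\ \mathbf c(y)&0&\operatorname{diag}(z_1,\ldots,z_q)\end{pmatrix}.
\]
For $x\geq0$, the Schur complement of $X(y)+x$ onto the first coordinate is
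\begin{equation}\label{eq:schur}
S(x,y)=a+x-\frac{s^2}{y+x}-\sum_l\frac{s^2(3-L_l(y))}{z_l+x}.
\end{equation}
Choose $a$ so that $S(0,2s)=0$. Then $0<a\leq s$ and $S(0,y)\geq-2s$. The \emph{blank block} is obtained by deleting the second row and column and replacing each $L_l(y)$ by zero. Its Schur complement is also at least $-2s$.

\begin{lemma}[Moment matching]\label{lem:priors}
Let $f(y)=\tr X(y)_-$. Then $0\leq f\leq2s$, and there are distributions $\pi_+,\pi_-$ on $[s,b]$ with the same first $K$ moments such that
\[
\E_\pm y^2\leq Cs^2,\qquad\E_+f-\E_-f\geq csk/K.
\]
\end{lemma}

The proof is in Appendix~\ref{app:scalar}.

\subsection{The states}

Let $\mc T$ be a finite set of indices $t$ as above, and put $\Delta=\sum_{t\in\mc T}ts_tk_t/\ell_t$. Let $P_t$ be the span of the eigenvectors of $\sigma$ with even index in $(t/2,t]$. It has dimension $t/4$, and $\sigma\succeq\lambda_t$ on it. The restriction $\sigma_P$ of $\sigma$ to $P=\bigoplus_tP_t$ has trace at most $1/2$.

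Let $\mc K=\mc K_0\oplus\mc K_1$ be spanned by other eigenvectors of $\sigma$, with $\dim\mc K_1=D$ and total eigenvalue at most $1/D$. We will let $D\to\infty$ with all other parameters fixed. The space $\mc K_0$ is the orthogonal sum, over $t$, of $t/8$ unit vectors $v_{t,i}$ and the ranges of $q_t$ isometries $W_{t,l}$ defined on $P_t$.

For each sign $\pm$, define a random matrix $X$ on $P\oplus\mc K_0$ as follows. Independently for each $t$, draw a Haar-random basis $u_1,\ldots,u_{t/4}$ of $P_t$ and independent $y_1,\ldots,y_{t/8}\sim\pi_\pm$. For $i\leq t/8$, put the block $X(y_i)$ on $(u_i,v_{t,i},W_{t,1}u_i,\ldots,W_{t,q}u_i)$. For $i>t/8$, put the blank block on $(u_i,W_{t,1}u_i,\ldots,W_{t,q}u_i)$. The blank blocks are identical, so $X$ depends on the basis only through $u_1,\ldots,u_{t/8}$. Set
\begin{equation}\label{eq:state}
\rho=\sigma_P+X+\kappa I_{\mc K},\qquad\kappa=\frac w{\dim\mc K},\qquad w=1-\tr\sigma_P-\E\tr X.
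\end{equation}
The number $w$ is the same for both signs. Finally, let $\widetilde\rho$ be $\rho$ conjugated by a Haar-random unitary on $\mc K$.

\begin{proposition}[Positivity and gap]\label{prop:gap}
We have $1/4\leq w\leq1$. The matrix $\rho$ is positive definite on $P\oplus\mc K$, and the compression of $\rho^{-1}$ to $P_t$ is at most $2/\lambda_t$. These two facts persist if any block is made blank. Moreover, there is a number $\theta$ such that, for large $D$ and each sign, with probability at least $0.99$,
\[
1/2\leq\tr\widetilde\rho\leq2,\qquad\pm\bigl(\dtr(\widetilde\rho/\tr\widetilde\rho,\sigma)-\theta\bigr)\geq c\Delta.
\]
\end{proposition}

\begin{proof}
We have $0\leq\E\tr X\leq C\sum_t(ts_t+tq_tb_t)$ and $\Delta\leq\sum_tts_t\leq2c_0$. If $q_t>0$, then $\lambda_t>m_t^{1/4}\eta$. In that case $x=t\eta$ satisfies $x<m_t^{3/4}\leq1$, so $tq_t\eta\leq x(1+\frac43\log(1/x))$. The values of $x$ are geometrically spaced, and hence
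\begin{equation}\label{eq:aux}
\sum_ttq_t\leq C/\eta.
\end{equation}
Thus $\E\tr X\leq Cc_0\leq1/4$. The Schur complement of $\rho$ onto $P$ is block diagonal in $t$, and on $P_t$ it is at least $\lambda_t-2s_t\geq\lambda_t/2$. This proves the claims about positivity.

The function $M\mapsto\tr(M-\sigma)_-$ is $1$-Lipschitz in trace norm and equals $\dtr(M,\sigma)$ on states. Therefore, uniformly as $D\to\infty$,
\[
\abs{\dtr(\widetilde\rho/\tr\widetilde\rho,\sigma)-(1-\tr\sigma_P)-\tr X_-}\leq\abs{\tr\rho-1}+o(1).
\]
By Lemma~\ref{lem:priors}, the means of $\tr X_-$ under the two signs differ by at least $c\Delta/C_0$. Also $\E\tr\rho=1$. Since $\ell_t/k_t\leq\ell_t/h_t\leq1+\log t$, the variances of $\tr X_-$ and $\tr\rho$ are at most
\[
C\sum_tts_t^2\leq C\Delta^2\max_{t\geq t_0}\frac{(1+\log t)^2}t.
\]
Take $t_0$ large and apply Chebyshev's inequality.
\end{proof}

\section{Indistinguishability analysis}\label{sec:indist}

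Let $N_0=10n$. A \emph{test} consists of operators $0\preceq O_N\preceq I$ on $(P\oplus\mc K)^{\otimes N}$ for $N\leq N_0$. For any complex matrix $M$, set
\[
\Phi(M)=e^{-n\tr M}\sum_{N\leq N_0}\frac{n^N}{N!}\tr(O_NM^{\otimes N}).
\]
For $M\succeq0$, this is the acceptance probability on $\mathrm{Poisson}(n\tr M)$ samples of $M/\tr M$.

\begin{proposition}\label{prop:indist}
For all sufficiently large $D$, every test satisfies $\abs{\E_+\Phi(\widetilde\rho)-\E_-\Phi(\widetilde\rho)}\leq0.01$.
\end{proposition}

\begin{proof}
By averaging the test, assume that $\Phi$ is invariant under unitaries on $\mc K$, and replace $\widetilde\rho$ by $\rho$. We change the law of one variable $y=y_i$, at one index $t$, at a time. Condition on the parameters and directions of all the other nonblank blocks. Then $u=u_i$ is uniform on the unit sphere of a subspace of $P_t$ of dimension at least $t/8$. Let $\rho_0$ be obtained from $\rho$ by making this block blank, so that $X$ vanishes on $v_{t,i}$. The matrix $\rho_0$ depends on neither $u$ nor $y$.

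\emph{Step 1: a matrix with the same invariants.}
Write a matrix on $P\oplus\mc K$ as $\left(\begin{smallmatrix}A&B\\B'&\kappa+Y\end{smallmatrix}\right)$. By the first fundamental theorem of invariant theory \cite{Pro76}, every polynomial of degree at most $N_0$ that is invariant under conjugation by unitaries on $\mc K$ is a function of $A$, $\tr Y^j$, and $BY^jB'$ for $j\leq N_0$. The same is therefore true of $\Phi$. Passing from $\rho_0$ to $\rho$ preserves $A$, adds $y^j$ to $\tr Y^j$ for $j\geq1$, and adds $d_j(y)uu^\dagger$ to $BY^jB'$ for $j\geq0$, where
\[
d_j(y)=s^2\Bigl(y^j-\sum_lL_l(y)z_l^j\Bigr).
\]
Let $\varrho=\eta/4$, choose orthonormal vectors $e_*,e_0,\ldots,e_{N_0}$ in $\mc K_1$, and put
\begin{gather*}
J=y\,e_*e_*^\dagger+\varrho\sum_{j<N_0}e_{j+1}e_j^\dagger,\qquad
\beta^\dagger=\sum_{j\leq N_0}d_j(y)\varrho^{-j}e_j^\dagger,\\
V=J+D^{-1/4}e_0u^\dagger+D^{1/4}u\beta^\dagger.
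\end{gather*}
Then $\tr J^j=y^j$ and $\beta^\dagger J^je_0=d_j(y)$, so $\Phi(\rho)=\Phi(\rho_0+V)$. The function $g(y)=\E_u\Phi(\rho_0+V)$ is entire in $y$. We claim that, for large $D$,
\begin{equation}\label{eq:disc}
\abs{g(y)}\leq3\qquad(y\in\mathbb C,\ \abs y\leq\varrho/8),
\end{equation}
uniformly over tests and over the conditioning.

For small $c_0$ we have $b\leq\varrho/16$. By \eqref{eq:interp},
\[
\sum_{j\geq0}d_j(y)x^j=\frac{s^2}{1-yx}\prod_l\frac{(y-z_l)x}{1-z_lx}.
\]
On $\abs x=1/\varrho$, each factor of the product has modulus at most $2/7$. Parseval's identity and \eqref{eq:params} give
\begin{equation}\label{eq:beta}
\norm\beta\leq2s^22^{-q}\leq2c_0^2\sqrt{t\lambda}/n.
\end{equation}

\emph{Step 2: the second moment.}
Let $V_1,V_2$ be independent copies of $V$, with directions $u^{(1)},u^{(2)}$, conjugated by independent Haar unitaries $U_1,U_2$ on $\mc K_1$. These unitaries fix $\rho_0$, so $g(y)=\E\Phi(\rho_0+V_1)$. We use
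$\abs{\tr(O_NA)}\leq(\tr\rho_0)^{N/2}\norm{(\rho_0^{-1/2})^{\otimes N}A}_2$ and then Cauchy--Schwarz in $N$, as in the quantum second-moment method of \cite{OW25}. This gives
\begin{equation}\label{eq:second}
\abs{g(y)}^2\leq e^{-n\mu}\sum_{N\leq N_0}\frac{n^N}{N!}\E(\mu+\Xi)^N,
\end{equation}
where $\mu=\tr\rho_0+2\re y$ and $\Xi=\tr(V_1^\dagger\rho_0^{-1}V_2)$. For every $N\geq0$, the moment $\E(\mu+\Xi)^N$ is a squared Hilbert--Schmidt norm and hence nonnegative. If $\Gamma$ is the compression of $\sqrt D\,U_1^\dagger U_2$ to the span of $e_*,e_0,\ldots,e_{N_0}$, then
\[
\Xi=\frac{\tr(\Gamma^\dagger J^\dagger\Gamma J)+\langle u^{(2)},u^{(1)}\rangle\,e_0^\dagger\Gamma e_0}{\kappa D}+\langle u^{(1)},\rho_0^{-1}u^{(2)}\rangle\,\beta^\dagger\Gamma^\dagger\beta.
\]

Suppose that \eqref{eq:disc} fails along a sequence $D\to\infty$. The numbers $y,\mu$, the compression of $\rho_0^{-1}$ to $P_t$, and the subspace containing $u$ range over compact sets. Pass to a subsequence on which they converge. Also $\kappa D\to w$, and $\Gamma$ converges in all moments to a Ginibre matrix. In the limit,
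\[
n\Xi=\langle\Gamma,Q\Gamma\rangle+\langle\alpha,\Gamma\rangle+\langle\Gamma,\alpha'\rangle,\qquad Q\Gamma=(n/w)J^\dagger\Gamma J,
\]
where $\norm\alpha_2\leq4n\abs{\langle u^{(1)},u^{(2)}\rangle}$ and $\norm{\alpha'}_2=n\norm\beta^2\abs{\langle u^{(1)},\rho_0^{-1}u^{(2)}\rangle}$. The map $Q$ has norm at most $1/4$, so $\E e^{n\abs\Xi}<\infty$. Adding the nonnegative terms $N>N_0$ bounds the limit of \eqref{eq:second} by
\[
\E e^{n\Xi}=\det(I-Q)^{-1}\E\exp\langle\alpha,(I-Q)^{-1}\alpha'\rangle.
\]
The shift in $J$ is nilpotent, so $\det(I-Q)=1-n\abs y^2/w\geq1/2$. By \eqref{eq:beta} and Proposition~\ref{prop:gap}, the exponent has modulus at most $Cc_0^4t\abs{\langle u^{(1)},u^{(2)}\rangle}\abs{\langle v,u^{(2)}\rangle}$, where $v$ depends only on $u^{(1)}$ and $\norm v\leq1$. Every such vector satisfies $\E\abs{\langle v,u^{(2)}\rangle}^{2j}\leq j!(8/t)^j$. Thus $\E e^{n\Xi}\leq2\sum_j(Cc_0^4)^j\leq4$, a contradiction. This proves \eqref{eq:disc}.

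\emph{Step 3: matching moments.}
By Cauchy's estimate, the $j$th Taylor coefficient of $g$ is at most $3(8/\varrho)^j$ in modulus. The priors are supported in $[0,\varrho/16]$ and match $K_t$ moments, so $\abs{\E_+g-\E_-g}\leq3\cdot2^{-K_t}$. Since $K_t\geq C_0(1+\log t)$, the sum over all replacements is at most $\sum_tt2^{-K_t}\leq0.01$.
\end{proof}

\section{The estimator}\label{sec:est}

In this section and the next, all matrices act on $\mathbb C^d$, and no bound depends on $d$. A \emph{scale} consists of known matrices $\tau,\tau'$ and numbers $t\geq1$, $\lambda>0$, $m$ satisfying
\begin{equation}\label{eq:scale}
0\preceq\tau'\preceq\tau\preceq\lambda I,\quad\rank(\tau-\tau')\leq t,\quad\max\{\tr\tau,t\lambda\}\leq m\leq1,\quad\eta\leq\lambda\log^2(e/\lambda).
\end{equation}
For a scale, set $H=\log(e/m)$, $L=\log(et/m)$, and $\gamma=m^{1/16}$. The main estimate is the following proposition, proved in Section~\ref{sec:var}.

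\begin{proposition}[Resolvent estimation]\label{prop:resolvent}
There is a constant $c_1>0$ with the following property. Fix a scale and integers $k,r\geq1$ with $kr\leq L$ and $k\leq\max\{1,c_1H,\sqrt{\eta/\lambda}\}$. For $z\in\partial\Omega_{\eta/k^2}$, there are entire functions $\Psi_z$ such that, for every state $\rho$,
\[
\abs*{\Psi_z(\rho)-\tr\bigl((\rho-\tau-z)^{-1}-(\rho-\tau'-z)^{-1}\bigr)}\leq\frac{Ct2^{-r}}{\abs z},\qquad\sd(\Psi_z)\leq\frac{\gamma e^{Ckr}}{\abs z}.
\]
They are continuous in $z$ and satisfy $\Psi_{\bar z}(M)=\overline{\Psi_z(M^\dagger)}$. The functions $z\Psi_z$ are uniformly bounded on bounded sets.
\end{proposition}

Write $\Upsilon(\tau)=\tr(\abs{\rho-\tau}-a_*(\rho-\tau))$ for the error of the coarse approximation $a_*$.

\begin{proposition}[One scale]\label{prop:scale}
For every scale there is an entire $F$, real on Hermitian matrices, such that every state $\rho$ satisfies
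\[
\abs{F(\rho)-\Upsilon(\tau)+\Upsilon(\tau')}+\sd(F)\leq\frac{Ct\eta}{k_*L},\qquad k_*=\min\{L,\max\{H,\sqrt{\eta/\lambda}\}\}.
\]
\end{proposition}

\begin{proof}
Fix a small constant $c_2\leq c_1$. Let $k=2^J$ be the largest dyadic integer at most $\max\{1,c_2k_*\}$. Set $r=\max\{1,\lfloor c_2L/k\rfloor\}$, $\nu=\lceil c_2r\rceil$, and $y_i=4^i\eta/k^2$. Then $kr\leq\max\{1,c_2L\}$ and $y_0/\nu\leq C\eta/(k_*L)$.

Let $a_0=a_{y_0,\nu}$, $a_i=a_{y_i,1}$ for $1\leq i\leq J$, and $a_{J+1}=a_*$. By \eqref{eq:rank} and Lemma~\ref{lem:abs}, replacing $\abs\cdot$ by $a_0$ in $\Upsilon(\tau)-\Upsilon(\tau')$ costs at most $Cty_0/\nu$. Now $a_0-a_*=\sum_{i\leq J}f_i$, where $f_i=a_i-a_{i+1}$. On $\Omega_{y_i}$ we have $\abs{f_i(z)}\leq A_iy_i^2/(y_i+\abs z)$, with $A_0=e^{C\nu}\leq C2^{r/2}$ and $A_i=C$ for $i\geq1$.

Take $\Psi_z^{(i)}$ from Proposition~\ref{prop:resolvent} with parameters $(k/2^i,2^ir)$, and define
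\[
F=-\frac1{2\pi\mathrm i}\sum_{i=0}^J\int_{\partial\Omega_{y_i}}f_i(z)\Psi^{(i)}_z\dd z.
\]
Since $\int\abs{f_i(z)}\abs{\mathrm dz}/\abs z\leq CA_iy_i$, this function is entire. It is real on Hermitian matrices by symmetry. By Cauchy's formula, the remaining bias is at most
\[
Ct\sum_iA_iy_i2^{-2^ir}\leq Cty_0/r.
\]
Finally, $\gamma\leq t(m/t)^{1/16}\leq Cte^{-L/16}$. For small $c_2$, Minkowski's inequality gives
\[
\sd(F)\leq C\eta\gamma e^{Ckr}\leq Ct\eta e^{-L/32}\leq Ct\eta/L^2.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:est} combines the scales.

\begin{algorithm}[H]
\caption{$\mathsf{EstimateDistanceToReference}(\sigma,n;\rho)$}\label{alg:est}
\begin{algorithmic}[1]
\Require A description of $\sigma$ and $3n$ samples of $\rho$.
\State Let $t_*$ be the least dyadic $t$ with $\lambda_t=0$ or $\lambda_t\ell_t^2<\eta$.
\State For dyadic $t\leq t_*$, let $\tau_t$ be the part of $\sigma$ with eigenvalue indices in $[t,t_*)$.
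\State For dyadic $t<t_*$, obtain $F_t$ from Proposition~\ref{prop:scale} with $\tau=\tau_t$, $\tau'=\tau_{2t}$, $\lambda=\lambda_t$, and
\[
m=\min\Bigl\{1,\sum_{u\text{ dyadic},\ t\leq u<t_*}u\lambda_u\Bigr\}.
\]
\State Set $F(M)=\frac12\bigl(1+\tr a_*(M-\tau_1)-\tr a_*(M)+\sum_tF_t(M)\bigr)$.
\State Draw $N\sim\mathrm{Poisson}(n)$. If $N>3n$, return $0$.
\State \Return the outcome $\widehat F$ of Lemma~\ref{lem:poisson}, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

\section{Variance analysis}\label{sec:var}

\subsection{The coarse term}

\begin{lemma}\label{lem:coarse}
For every Hermitian $\tau$, the function $M\mapsto\tr a_*(M-\tau)$ has $\sd\leq C\eta$.
\end{lemma}

\begin{proof}
Expand at $M=\rho+\eta E$ with $E=\rho^{1/2}\Gamma$. The linear term $\eta\tr(a_*'(\rho-\tau)E)$ has $L^2$ norm at most $C\eta$. With $G=(\zeta-\rho+\tau)^{-1}$, the term of order $j\geq2$ is
\[
\frac{\eta^j}{2\pi\mathrm i}\int_{\partial\Omega_{y\eta}}a_*(\zeta)\tr(G(EG)^j)\dd\zeta.
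\]
By Lemmas~\ref{lem:abs} and~\ref{lem:wick}, its $L^2$ norm is at most $\eta ye^{Cy^{4/3}}(C\sqrt j/y)^j$. At $y=j^{3/4}$ this is at most $\eta(Cj^{-1/4})^j$, which is summable.
\end{proof}

\subsection{Taylor coefficients with light factors}

Fix a scale and a state $\rho$, and put $\beta=\lambda+\eta$. By \eqref{eq:scale}, $\lambda\leq e^{1-L}$ and $\beta\leq C\sqrt\lambda\leq Ce^{-L/2}$.

\paragraph{Words.}
An \emph{ordinary letter} is a function of $\rho$ with operator norm at most one. A \emph{light letter} is a matrix $A$ with $\norm A_\infty\leq1$ and $\norm{A\rho^{1/2}}_2^2\leq m$. Light letters form an absolutely convex set. This set is closed under left multiplication by any contraction and under right multiplication by an ordinary letter. Hence a product of letters is a letter, and it is light if some factor is light.

Given $R\geq1$, call a letter $A$ \emph{damped} if $\norm{A\rho^{1/2}}_\infty^2\leq R\beta$. A \emph{word} of order $j\geq0$ is a map
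\[
E\mapsto A_0EA_1\cdots EA_j,
\]
where the $A_i$ are letters and $A_0,\ldots,A_{j-1}$ are damped. It is light if one of its letters is light. Its \emph{weight} is $R^j\gamma^a$, where $a$ counts the adjacent pairs consisting of an $E$ and a light letter. A product of words is a word, whose weight is at most the product of the weights. The weight of a sum or integral of words is the corresponding total, with absolute values on the coefficients.

\paragraph{Expressions.}
An \emph{atom} is a map $M\mapsto f((M-\tau'')/\mu)$, where $\tau''\in\{0,\tau,\tau'\}$, $\mu\geq\eta$, and $f$ is entire with
\begin{equation}\label{eq:atom}
\abs{f(z)}\leq e^{Cy^{4/3}}/(1+\abs z)\qquad(y\geq1,\ z\in\Omega_y).
\end{equation}
An \emph{expression} $\mc F$ is a noncommutative polynomial in atoms with scalar coefficients. It has \emph{size} at most $N$ if its degree is at most $N$ and its absolute coefficient sum is at most $e^N$. Let $\mc F^\circ$ be obtained by setting $\tau''=0$ in every atom, and let $\mc F^\#(M)=\mc F(M^\dagger)^\dagger$. Both are expressions.

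Define $[\mc F]_{R,\gamma}$ as the infimum of the combined weight of two expansions: one of $\mc F^\circ(\rho+\eta E)$ in words, and one of $(\mc F-\mc F^\circ)(\rho+\eta E)$ in light words. This quantity makes sense for any pair of power series $(\mc F^\circ,\mc F)$. It is subadditive and submultiplicative. We write $[\mc F]_{R,1}$ when the factor $\gamma^a$ is omitted from the weights.

\begin{lemma}[Atoms]\label{lem:atom}
Every atom satisfies $[\mc F]_{R,1}\leq e^{CR^{4/3}}$ for all $R\geq1$.
\end{lemma}

\begin{proof}
Let $y=C_1R$ for a large constant $C_1$. For $\zeta\in\partial\Omega_{y\mu}$, put $G=(\zeta-\rho+\tau'')^{-1}$, $G_0=(\zeta-\rho)^{-1}$, and $G_1=G-G_0$. Writing $\rho=(\rho-\tau'')+\tau''$ gives
\[
\norm G_\infty\leq5/\abs\zeta,\qquad\norm{G\rho^{1/2}}_\infty^2\leq C(\abs\zeta+\lambda)/\abs\zeta^2,
\]
and the same bounds hold for $G_0$. Also $G_1(\zeta-\rho)=-G\tau''$, so
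\[
\abs[\big]{\zeta\norm{G_1}_2^2-\norm{G_1\rho^{1/2}}_2^2}=\abs{\tr(G\tau''G_1^\dagger)}\leq Cm/\abs\zeta^2.
\]
The imaginary part bounds $\abs\zeta\norm{G_1}_2^2$, and therefore $\norm{G_1\rho^{1/2}}_2^2\leq Cm/\abs\zeta^2$.

Thus $c\abs\zeta G_0$ is an ordinary letter and $c\abs\zeta G_1$ is a light letter. Since $\abs\zeta\geq C_1R\eta/4$, the matrices $4R\eta G_0$ and $4R\eta G_1$ are damped letters of the same types. The order-$j$ term of the atom at $\rho+\eta E$ is
\[
\frac1{2\pi\mathrm i}\int_{\partial\Omega_{y\mu}}f(\zeta/\mu)(\eta GE)^jG\dd\zeta.
\]
Substituting $G=G_0+G_1$ writes $(\eta GE)^jG$ as $2^{j+1}$ words with coefficients at most $C(4R)^{-j}/\abs\zeta$. The word containing only $G_0$ gives $\mc F^\circ$, and the others are light. Sum over $j$ and apply \eqref{eq:atom}.
\end{proof}

For a sufficiently large constant $R_0$, set $\norm{\mc F}=\max\{[\mc F]_{R_0,\gamma},[\mc F^\#]_{R_0,\gamma}\}$.

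\begin{proposition}[Variance from expansions]\label{prop:words}
If $\mc F$ has size $O(L^9)$ and $\mc F^\circ$ vanishes identically, then $\sd(\tr\mc F)\leq\gamma(\norm{\mc F}+1)$. The choice of $R_0$ depends only on the implicit constant in the size bound.
\end{proposition}

\begin{proof}
Let $N=CL^9$ bound the size, let $j_0=\lceil C_2N^3\rceil$ for a large constant $C_2$, and take $E=\rho^{1/2}\Gamma$.

For $j>j_0$, choose $R=(j/N)^{3/4}$. Lemma~\ref{lem:atom} gives $[\mc F]_{R,1}\leq e^{CNR^{4/3}}=e^{Cj}$. By Lemma~\ref{lem:wick}, the order-$j$ part of $\tr\mc F$ has $L^2$ norm at most $(C\sqrt j/R)^j\leq e^{-j}$. These orders contribute at most $e^{-j_0}\leq e^{-L}\leq\gamma$.

For $1\leq j\leq j_0$, we have $\sqrt j\,\beta^{1/4}\leq C$. The trace of a word involves the $j$ damped letters $A_jA_0,A_1,\ldots,A_{j-1}$, of which at least $a/2$ are light. Each of these letters $A$ satisfies
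\[
\max\{\norm{A\rho^{1/2}}_2,\sqrt j\norm{A\rho^{1/2}}_\infty\}\leq C\sqrt{R_0}.
\]
For a light letter this improves by a factor $m^{1/4}$, because $\norm{A\rho^{1/2}}_\infty\leq(mR_0\beta)^{1/4}$. Lemma~\ref{lem:wick} therefore bounds the $L^2$ norm of the trace by $(C\sqrt{R_0})^jm^{a/8}\leq R_0^j\gamma^{2a}$. A light word of positive order has $a\geq1$, so this is at most $\gamma$ times its weight.
\end{proof}

\subsection{Approximate inverses}

\begin{lemma}\label{lem:inverse}
Let $k,z$ be as in Proposition~\ref{prop:resolvent}. There are expressions $\mc G_1,\mc E_1$, independent of $\rho$, such that
\[
\mc G_1(M)(M-\tau-z)=I-\mc E_1(M),\qquad\norm{\mc E_1(\rho)}_\infty\leq1/2,\qquad\norm{z\mc G_1},\norm{\mc E_1}\leq e^{Ck}.
\]
Both $z\mc G_1$ and $\mc E_1$ have size $O(k^9)$, with a constant independent of $R_0$. The identity also holds for $\mc G_1^\circ,\mc E_1^\circ$ with $\tau$ replaced by zero. The same statement holds for $\tau'$.
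\end{lemma}

\begin{proof}
Let $\varphi(x)=x\omega(x)^2$ and $\mu=C_3k^2\abs z\geq\eta$, with $C_3$ large. Then $\zeta=\varphi(z/\mu)$ satisfies $\abs\zeta\asymp\abs{\im\zeta}\asymp k^{-2}$. By Lemma~\ref{lem:window}, both $\varphi$ and $\psi(x)=(\varphi(x)-\zeta)/(x-z/\mu)$ satisfy \eqref{eq:atom}. Put
\[
\mc A=\varphi(M/\mu),\qquad\mc B=\varphi((M-\tau)/\mu).
\]
We use roman capitals for values at $M=\rho$. Thus $0\preceq A\preceq I$ and $-I\preceq B\preceq I$. It suffices to find $\mc H$ of size $O(k^9)$ with
\begin{equation}\label{eq:goal}
\norm{I-\mc H(\rho)(B-\zeta)}_\infty\leq1/2,\qquad\norm{\mc H}\leq e^{Ck}.
\end{equation}
Indeed, we can then take $\mc G_1=\mu^{-1}\mc H\,\psi((M-\tau)/\mu)$ and $\mc E_1=I-\mc H(\mc B-\zeta)$.

Let $g$ be given by Lemma~\ref{lem:recip}, so that $\abs g\leq Ck^2$ on $[-k^{-2},1]$. If $k\leq\sqrt{\eta/\lambda}$, then $B\succeq-\lambda/\mu\geq-k^{-2}$, and $\mc H=g(\mc B)$ satisfies \eqref{eq:goal}.

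Now assume $k\leq\max\{1,c_1H\}$. Put $\mc U=I-g(\mc A)(\mc A-\mc B)$. Then $U=g(A)W$, where $W=g(A)^{-1}-A+B$ satisfies
\[
\norm{W-(B-\zeta)}_\infty\leq\delta k^{-2},\qquad\norm{W^{-1}}_\infty\leq Ck^2.
\]
The singular values of $U$ therefore lie in $[ck^{-2},Ck^2]$. For $\alpha=ck^{-4}$ and $N=\lceil Ck^8\rceil$, define
\[
\mc Z=I-\alpha\,\mc U^\#\mc U,\qquad\mc H=\alpha\sum_{p<N}\mc Z^p\,\mc U^\#g(\mc A).
\]
With suitable constants, $0\preceq Z\preceq I$ and $\norm{Z^N}_\infty\leq1/4$. Since $\mc H(\rho)W=I-Z^N$, we have $\norm{\mc H(\rho)}_\infty\leq Ck^2$. The first norm in \eqref{eq:goal} is thus at most $1/4+C\delta\leq1/2$. The size of $\mc H$ is $O(kN)$.

It remains to bound $\norm{\mc Z^p}$ for $p\leq N$. We have $\mc Z^\#=\mc Z$, $\mc Z^\circ=(1-\alpha)I$, and $[\mc Z]_{R_0,1}\leq e^{Ck}$. Split the pair $(\mc Z^\circ,\mc Z)$ into its constant term $\mc Z_0=((1-\alpha)I,Z)$ and the remainder $\mc Z_+$. The remainder has an expansion in light words of positive order, so $[\mc Z_+]_{R_0,\gamma}\leq\gamma e^{Ck}$. The matrix $Z-(1-\alpha)I$ is $e^{Ck}$ times a light letter, and
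\[
Z^p-(1-\alpha)^pI=\sum_{i<p}(1-\alpha)^{p-1-i}Z^i\bigl(Z-(1-\alpha)I\bigr).
\]
Since $Z$ is a contraction, $[\mc Z_0^p]_{R_0,\gamma}\leq1+Ne^{Ck}\leq e^{C'k}$. Expanding $(\mc Z_0+\mc Z_+)^p$ now gives
\[
\norm{\mc Z^p}\leq\sum_i\binom pie^{C'k(i+1)}(\gamma e^{Ck})^i\leq e^{C'k}\exp\bigl(N\gamma e^{(C+C')k}\bigr).
\]
Recall that $\gamma=e^{(1-H)/16}$. For small $c_1$, the last factor is bounded by a constant. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:resolvent}}

\begin{proof}
Let $\im z>0$. Set $\mc E=\mc E_1^r$ and $\mc G=\sum_{i<r}\mc E_1^i\mc G_1$, so that $\mc G(M-\tau-z)=I-\mc E$. Apply the same construction to $(\tau',\bar z)$ and then apply $\#$. This gives $\mc G',\mc E'$ with $(M-\tau'-z)\mc G'=I-\mc E'$. Define
\[
\mc F_z=\mc G(I-\mc E')-(I-\mc E)\mc G',\qquad\Psi_z=\tr\mc F_z,\qquad\Psi_{\bar z}=\tr\mc F_z^\#.
\]
As functions, $\mc F_z=\mc G(\tau-\tau')\mc G'$ and $\mc F_z^\circ=0$. The expression $z\mc F_z$ has size $O(k^9r)=O(L^9)$ and norm at most $e^{Ckr}$. Proposition~\ref{prop:words} gives the bound on $\sd$ for both $z$ and $\bar z$.

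The difference $Y=(\rho-\tau-z)^{-1}-(\rho-\tau'-z)^{-1}$ has rank at most $t$ and operator norm at most $10/\abs z$. By the resolvent identity, $\mc F_z(\rho)=(I-\mc E(\rho))Y(I-\mc E'(\rho))$. Hence $\abs{\Psi_z(\rho)-\tr Y}\leq3\cdot2^{-r}\norm Y_1\leq Ct2^{-r}/\abs z$. Continuity and local boundedness follow from the construction, the size bound, and $\mu\geq\eta$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $v$ be an eigenvector of $\sigma$ with eigenvalue at most $1/2$. The state $(1-p)\sigma+pvv^\dagger$ is at distance $p\,\dtr(vv^\dagger,\sigma)$ from $\sigma$, and $\dtr(vv^\dagger,\sigma)\geq1/2$. Each sample can be prepared from one $\mathrm{Bernoulli}(p)$ bit. Comparing $p=1/2$ with $p=1/2+c\eta$ proves a lower bound of $c\eta$.

We may therefore assume that $\Lambda_n$ exceeds a large multiple of $t_0\eta$. By Lemma~\ref{lem:rate}, it suffices to treat estimators using $n/100$ samples, where $100$ divides $n$. Since $\xi_t\leq\eta$, the same lemma and \eqref{eq:params} give a finite $\mc T$ with $\Delta\geq c\Lambda_n$.

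Suppose that, on every finite-rank state, an estimator has error less than the gap $c\Delta$ of Proposition~\ref{prop:gap} with probability at least $2/3$. Consider the test that accepts when $n/100\leq N\leq10n$ and the estimate exceeds $\theta$. If $1/2\leq\tr\widetilde\rho\leq2$, then $N$ lies in this range with probability at least $0.99$. Thus $\E_+\Phi(\widetilde\rho)\geq0.65$ and $\E_-\Phi(\widetilde\rho)\leq0.35$ for large $D$. This contradicts Proposition~\ref{prop:indist}.

On $\mathbb C^d$, take $\mc K=\ker\sigma$. By \eqref{eq:aux}, $\dim\mc K_0=O(\rank(\sigma)+\sqrt n)$, so the assumption on $d$ gives $D_0=\dim\mc K_1\geq10^3N_0^2$. In place of \eqref{eq:state}, use
\[
\rho^{(D)}=\sigma_P+X+wI_{\mc K_1}/D.
\]
This matrix is positive semidefinite and satisfies the gap statement for every $D$. Also $\norm{\rho^{(D)}-\rho}_1\to0$ uniformly as $D\to\infty$.

By Schur--Weyl duality, restriction is a surjective $*$-homomorphism from the invariant operators for any $D\geq D_0$ to those for $D_0$. An invariant test for $D_0$ therefore extends to one for $D$. Regard a sample of the last summand of $\rho^{(D)}$ as a uniformly random basis vector of $\mc K_1$. These vectors are distinct except with probability $N_0^2/D$. When they are distinct, the acceptance probability does not depend on $D$. Letting $D\to\infty$ proves Proposition~\ref{prop:indist} for $\rho^{(D_0)}$, with $0.02$ in place of $0.01$. The same contradiction follows.
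\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:rate}, we may use $3n$ samples. First work on $\mathbb C^d$ with Algorithm~\ref{alg:est}. The function $x\log^2(e/x)$ increases on $(0,1/e]$ and is at least one on $[1/e,1]$. Thus $\xi_t=\lambda_t$ for all $t\geq t_*$, and $\norm{\sigma-\tau_1}_1\leq\Lambda_n$. It suffices to estimate $T=\frac12\norm{\rho-\tau_1}_1$. Since $\tau_{t_*}=0$,
\[
2T=1+\tr a_*(\rho-\tau_1)-\tr a_*(\rho)+\sum_{t<t_*\text{ dyadic}}\bigl(\Upsilon(\tau_t)-\Upsilon(\tau_{2t})\bigr).
\]
By Proposition~\ref{prop:scale}, the bias and standard deviation at scale $t$ are at most
\begin{equation}\label{eq:cost}
Ct\max\left\{\frac\eta{L^2},\min\left\{\frac\eta{LH},\frac{\sqrt{\lambda_t\eta}}L\right\}\right\}.
\end{equation}
Choose $u=2^it\in[t,t_*)$ to maximize $2^{i/2}u\lambda_u$. Then $m\leq4\cdot2^{i/2}u\lambda_u$ and $\lambda_t\leq2^{3i/2}\lambda_u$. Since $H,L\geq1$, it follows that $h_u\leq C(1+i)H$ and $\ell_u\leq C(1+i)L$. Since $\lambda_u\ell_u^2\geq\eta$, the number $\xi_u$ equals the minimum of its last two terms and is at least $\eta/\ell_u^2$. Therefore \eqref{eq:cost} is at most $C(1+i)^22^{-i/4}u\xi_u$.

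Each pair $(u,i)$ arises from at most one $t$, so the total is $O(\Lambda_n)$ by Lemma~\ref{lem:rate}. Together with Lemma~\ref{lem:coarse}, this gives $\abs{F(\rho)-T}+\sd(F)\leq C\Lambda_n$. The event $N>3n$ has probability at most $\eta^2$, and clipping does not increase the error. Lemma~\ref{lem:poisson} proves the claim on $\mathbb C^d$.

In infinite dimension, apply this result on increasing finite-dimensional subspaces that contain the support of $\tau_1$ and have dense union. Let $0\preceq O_d\preceq I$ be the first-moment operator of the estimator on the $d$th subspace. For states supported there, the operator Jensen inequality gives
\[
\norm{(O_d-T)(\rho^{1/2})^{\otimes3n}}_2\leq C\Lambda_n.
\]
By weak lower semicontinuity, a weak operator limit point $O$ satisfies the same bound. Continuity in $\rho$ extends it to every state. Measuring $O$ gives the required estimator.
\end{proof}

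\section*{AI Use Disclosure}

This manuscript, including its proofs, was produced by an AI system and has not been independently refereed.

\appendix

\section{Proof of the scalar bounds}\label{app:scalar}

\subsection{Approximation functions}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\omega_0(z)=\int_{\mathbb R}e^{-u^4+\mathrm iuz}\dd u\big/\int_{\mathbb R}e^{-u^4}\dd u$. It is even, real and bounded by one on $\mathbb R$, and has positive integral by Fourier inversion. Young's inequality gives $\abs{\omega_0(z)}\leq Ce^{C\abs z^{4/3}}$.

For $z=xe^{\mathrm i\theta}$ with $x$ real and $\abs\theta\leq\pi/10$, rotate the line of integration to $e^{-\mathrm i\theta}\mathbb R$. Up to a bounded factor, $\omega_0(z)$ becomes the Fourier transform of $\exp(-e^{-4\mathrm i\theta}u^4)$ at $x$. These functions are uniformly Schwartz, so $\abs{\omega_0(z)}\leq C(1+\abs z)^{-4}$ in this double sector. Since $\tan(\pi/10)>1/4$, the other points of $\Omega_y$ satisfy $\abs z\leq Cy$. A fixed dilation of $\omega_0$ also achieves $\abs x\omega(x)^2\leq1$.
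\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
For an even kernel $J$ of integral one, the function $a(x)=\int\abs{x-u}J(u)\dd u$ satisfies $a''=2J$ and
\begin{equation}\label{eq:ray}
a(z)-z=2\int_0^\infty uJ(z+u)\dd u.
\end{equation}
For $a_{y,\nu}$, use the Jackson-type kernel proportional to $(\sin(\nu\arctan(x/y))/x)^4$. Before normalization it is at most $\min\{\nu/y,1/\abs x\}^4$, and it is at least $c(\nu/y)^4$ for $\abs x\leq y/\nu$. Hence $\int\abs{\sgn-a'}=2\int\abs uJ(u)\dd u\leq Cy/\nu$.

The function $\arctan(z/y)$ is holomorphic near $\Omega_y$ and bounded on it. Thus $\abs{J(z)}\leq e^{C\nu}y^3(y+\abs z)^{-4}$ there. For $\re z\geq0$, the ray in \eqref{eq:ray} stays in $\Omega_y$, which gives the second bound. For $a_*$, use $J(x)=\omega(x/\eta)/(\eta\int\omega)$ and apply Lemma~\ref{lem:window} in \eqref{eq:ray}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recip}]
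Let $T_N$ be the Chebyshev polynomial of degree $N$, and set
\[
\chi(x)=1-\frac{2(x+k^{-2})}{1+k^{-2}},\qquad Q(x)=\frac{1-T_N(\chi(x))}{x+k^{-2}}.
\]
On $[-k^{-2},1]$ we have $\abs{Q(x)}\leq2\min\{N^2,1/(x+k^{-2})\}$, so $\abs{Q(x)(x-\zeta)}\leq C(1+N^2/k^2)$. Write $\chi(\zeta)=\cos\vartheta$ with $\abs\vartheta\leq C/k$. Since $\abs{\im\cos\vartheta}\geq ck^{-2}$, we have $\abs{\im\vartheta}\geq c/k$. Therefore $\abs{Q(\zeta)}\geq ck^2(\sinh(cN/k)-1)$.

If $N/k$ is a large constant, then $p=Q/Q(\zeta)$ satisfies $\abs{p(x)(x-\zeta)}\leq\delta k^{-2}/2$, and in particular $\abs p\leq1/2$. The polynomial $g(x)=(1-p(x))/(x-\zeta)$ has the required accuracy. It is bounded by $Ck^2$ on $[0,1]$, so its Chebyshev expansion shows that its absolute coefficient sum is $e^{O(k)}$.
\end{proof}

\subsection{The priors}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
By interlacing, $X(y)$ has at most one negative eigenvalue. It has one exactly when $S(0,y)<0$, and then $S(f(y),y)=0$. Since $\partial_xS\geq1$, we have $f(y)\leq\max\{0,-S(0,y)\}\leq2s$. By \eqref{eq:interp} and \eqref{eq:schur},
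\[
S(x,y)=a+x-\sum_l\frac{3s^2}{z_l+x}-\frac{s^2}{y+x}\prod_l\frac{z_l-y}{z_l+x}.
\]
Recall that $\sum_ls/z_l\leq1/12$. For $x\geq0$ and $s\leq y\leq3s$, the first derivatives of $S$ are therefore $O(1)$, its second derivatives are $O(1/s)$, and $\partial_yS(0,y)\geq1/12$. Taylor expansion at $(0,2s)$ gives, for some $\alpha\asymp1$,
\[
f(y)=\alpha\max\{2s-y,0\}+O((y-2s)^2/s).
\]
This also holds for $y\geq3s$, since $f\leq2s$.

For $\phi\in[-\pi,\pi]$, let $y(\phi)=s+(b-s)\sin^2((\theta_*+\phi)/2)$, where $\theta_*\in(0,\pi)$ is chosen so that $y(0)=2s$. Then $y'(0)\asymp sk$ and $\abs{y''}\leq Csk^2$. Hence, for some $\alpha'\asymp1$,
\begin{equation}\label{eq:kink}
f(y(\phi))=\alpha'sk\max\{-\phi,0\}+O(sk^2\phi^2),
\end{equation}
where for $k\abs\phi\geq1$ we again use $f\leq2s$.

Let $J$ be the probability density proportional to $(\sin(K\phi/2)/\sin(\phi/2))^6$. It has trigonometric degree less than $3K$, and $\int\abs\phi^pJ\leq CK^{-p}$ for $p\leq4$. Its coefficients $\widehat J(j)=\int J(\phi)\cos j\phi\dd\phi$ are nonnegative, and they are at least $1/2$ for $\abs j\leq cK$. Put $K'=6K+1$, and let $\pi_\pm$ be the law of $y(\phi)$ under the density $J(\phi)(1\mp\cos K'\phi)$.

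The function $J(\phi)\cos K'\phi$ annihilates trigonometric polynomials of degree at most $K$. Thus $\pi_\pm$ are probability distributions with the same first $K$ moments. Since $y\leq Cs(1+k^2\phi^2)$ and $k\leq K$, their second moments are $O(s^2)$. The Fourier series of $\abs\phi$ gives
\[
-\int\abs\phi J(\phi)\cos K'\phi\dd\phi=\frac2\pi\sum_{j\geq1\text{ odd}}\frac{\widehat J(j-K')}{j^2}\geq\frac cK.
\]
Both densities are even, so \eqref{eq:kink} yields $\E_+f-\E_-f\geq csk/K-Csk^2/K^2$. Since $k/K\leq1/C_0$, a large $C_0$ completes the proof.
\end{proof}

\section{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:light}]
Here $\xi_1\asymp\eta$. For $2\leq t\leq r+1$, we have $\ell_t\asymp\log(r/\delta)$ and $h_t\geq c\log(1/\delta)$. The last bound is tight up to a constant for $t\geq r/2$. Thus
\[
\Lambda_n\asymp\eta+\min\left\{\delta,\frac{\sqrt{r\delta\eta}}{\log(r/\delta)},\frac{r\eta}{\log(r/\delta)\log(1/\delta)}\right\}.
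\]
Solve for $n$ and apply Theorem~\ref{thm:main}, using Markov's inequality for the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectra}]
By monotone convergence, $\sqrt n\,\Lambda_n\to\sum_{t:\lambda_t>0}1/(\ell_th_t)$, which is at least $\sum_t\ell_t^{-2}$. If the latter sum is finite, monotonicity gives $\ell_t=\Omega(\sqrt t)$. Then $h_t\geq\ell_t/2$ for large $t$, which proves (a).

In (b) and (c), we have $h_t=\Theta(\ell_t)$, so $\xi_t=\Theta(\min\{\lambda_t,\eta/\ell_t^2\})$. For a power law, the two terms cross at $t_1=\Theta((\sqrt n\log^2n)^{1/\alpha})$. The sums before and after $t_1$ are both $\Theta(t_1^{1-\alpha})$.

For $p$ oscillators, counting occupation vectors gives $\ell_t=\Theta(t^{1/p})$. Thus $\xi_t=O(\eta t^{-2/p})$, and this is tight for $t$ below a small multiple of $\log^pn$. The eigenvalues beyond a large multiple of $\log^pn$ sum to $O(1/n)$. Hence $\Lambda_n=\Theta(\eta\sum_{t\leq\log^pn}t^{-2/p})$, which proves (c).
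\end{proof}

\end{document}
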